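\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref}

\newcommand{\bR}{\mathbb R}
\newcommand{\bN}{\mathbb N}
\newcommand{\bE}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\mcL}{\mathscr L}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Long-time asymptotics of SVGD without noise:\\ recurrent collapse with arbitrarily many particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein Variational Gradient Descent (SVGD) approximates a target distribution by $n$ particles that interact deterministically. In the long run, the time averages of its iterates are known to approach the target as $n$ grows. So do the iterates themselves if Langevin noise is added. We show that without noise the iterates can fail to do so, even for the standard Gaussian on the line and even from exact independent samples. We construct one smooth, bounded, integrally strictly positive definite kernel such that, almost surely, for all large $n$ in a set of upper density one, $99\%$ of the particles gather in $[-0.01,0.01]$ infinitely often. Between these collapses they return close to the target. We also prove that such kernels are exceptional: for a Baire-generic kernel of the same class, the limit set of SVGD approaches the target from every initialization with distinct points. The counterexample is an infinite chain of relaxation oscillators, which amplifies the discreteness of the particles in the tails into a motion of the whole sample.
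\end{abstract}

\section{Introduction}

Many problems in Bayesian inference and machine learning come down to representing a distribution $\pi\propto\exp(-F)$ by finitely many points. Stein Variational Gradient Descent (SVGD)~\cite{liu2016} does this with a deterministic iteration, in which $n$ particles are drawn towards the modes of $\pi$ and repel each other through a kernel. We write $\mu_k^n$ for their empirical measure after $k$ iterations.

In practice $n$ is fixed first, and the algorithm is run for as long as one can afford. Its output is then described by the set $\mcL^n$ of limit points of $(\mu^n_k)_k$. A basic requirement is that $\mcL^n$ be close to $\pi$ when $n$ is large.

\subsection{Related works}

In the population limit $n=\infty$, the Kullback--Leibler divergence decreases along SVGD, which leads to convergence~\cite{lu2019,korba2020,salim2022}. This divergence is infinite for an empirical measure. For finite $n$, a first rate was obtained in~\cite{shi2023}, over a horizon that grows slowly with $n$. Banerjee, Balasubramanian and Ghosal~\cite{banerjee2025} used the entropy of the joint law of the particles to bound the \emph{time-averaged} Stein Fisher information by $O(1/n)$. Their assumptions were weakened in~\cite{liu2027}, and time-uniform propagation of chaos for time averages was deduced in~\cite{bbk2026}. Such bounds leave room for rare, large excursions.

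For smooth kernels, the results that control the iterates themselves at all late times rely on additional structure. Priser, Bianchi and Salim~\cite{priser2025}, who raised the problem of describing $\mcL^n$, add a Langevin step to SVGD. They prove that the limit set of this noisy algorithm approaches $\pi$ under a logarithmic Sobolev inequality. Banerjee and Kim~\cite{kim2026} obtained rates for the noisy dynamics. Without noise, bilinear kernels give closed equations for the first two moments when the target is Gaussian~\cite{liu2023,bbk2026}. Teolis and de Hoop~\cite{teolis2026} design a target-adapted kernel on compact manifolds for which the particles dissipate an energy, and they deduce a pathwise bound that is uniform in time. The following question has remained open.

\emph{Under the usual assumptions on the kernel and the target, does the limit set of noiseless SVGD approach $\pi$ as $n$ grows?}

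Two remarks make the question precise.
\begin{itemize}
\item Particles that start at the same point never separate, and a degenerate kernel cannot identify $\pi$. The question concerns typical initializations and strictly positive definite kernels.
\item The authors of~\cite{priser2025} expected a negative answer, in view of the variance collapse observed in high dimension~\cite{ba2022}. That phenomenon occurs when $n$ is small relative to the dimension. It says nothing about a fixed problem as $n\to\infty$.
\end{itemize}

\subsection{Contributions}

We work with the standard Gaussian target on $\bR$.
\begin{itemize}
\item We answer the question in the negative (Th.~\ref{th:main}). For one fixed kernel, SVGD started from independent samples of $\pi$ collapses infinitely often, for arbitrarily large $n$. The size of the collapse does not decrease with $n$.
\item It follows that noise cannot be removed from~\cite[Th.~3]{priser2025}, and that the pathwise bound of~\cite{teolis2026} has no analogue for general smooth kernels on $\bR$ (Cor.~\ref{cor}).
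\item We prove that the answer is positive for a generic kernel in a class containing the counterexample, from every initialization with distinct points (Th.~\ref{th:generic}).
\item Both theorems use a deterministic bound on time averages (Prop.~\ref{prop:average}) and a trapping result that requires no gradient structure (Prop.~\ref{prop:trap}).
\end{itemize}

\subsection{Paper structure}

Section~\ref{sec:background} introduces our coordinates and our class of kernels, and Section~\ref{sec:svgd} the algorithm. The results are stated in Section~\ref{sec:results}. Section~\ref{sec:overview} explains the mechanism, and Section~\ref{sec:conclusion} discusses what remains open. The Appendix contains the proofs.

\section{Background}\label{sec:background}

\subsection{Notations}

From now on, $\pi$ denotes the standard Gaussian distribution and its density, and $\Phi$ its distribution function. The $k$-th positive zero of the sine function is denoted by $\omega_k$. The norm $\|\cdot\|_{C^r}$ is the largest supremum norm of a partial derivative of order at most $r$. We write $(u\otimes u)(x,y)=u(x)u(y)$.

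\subsection{Uniform coordinates}

We identify a point $X\in\bR$ with $x=\Phi(X)\in(0,1)$, and likewise for measures. Then $\pi$ becomes the Lebesgue measure on $(0,1)$. This is an instance of the conjugacy principle of~\cite{bbk2026}. If $\mu$ has distribution function $F_\mu$ and quantile function $Q_\mu$ on $(0,1)$, its Kolmogorov distance to $\pi$ is
\[
D(\mu):=\sup_x|F_\mu(x)-x|=\sup_y|Q_\mu(y)-y|.
\]
A sequence converges weakly to $\pi$ if and only if $D$ tends to zero along it.

\subsection{Kernels and Stein Fisher information}

By a \emph{kernel on $[0,1]$} we mean a symmetric positive semidefinite $G\in C^\infty([0,1]^2)$ that vanishes on the boundary of the square. It has \emph{finite rank} if it is a finite sum of terms $u\otimes u$. The functions $u$ are then called its \emph{features}. Define
\[
K_G(X,Y):=\frac{G(\Phi(X),\Phi(Y))}{\pi(X)\pi(Y)},\qquad
v_G[\mu](x):=\int\partial_yG(x,y)\,d\mu(y),\qquad
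\cI_G(\mu):=\int v_G[\mu]'\,d\mu .
\]
Both $v_G$ and $\cI_G$ are linear in $G$. For $G=u\otimes u$ they equal $u\int u'd\mu$ and $(\int u'd\mu)^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
v_G[\mu](x)^2\le G(x,x)\,\cI_G(\mu).
\end{equation}

The function $\Phi(1-\Phi)/\pi$ is $O(1/|X|)$ at infinity, and it is bounded together with all its derivatives. Hence $K_G$ is a positive semidefinite kernel on $\bR$, bounded together with all its derivatives. In particular it satisfies the kernel assumptions of~\cite{priser2025}. Its SVGD velocity field is
\begin{equation}\label{eq:V}
V[\mu](X):=\int\big(\partial_2K_G(X,Y)-Y K_G(X,Y)\big)\,d\mu(Y)=\frac{v_G[\mu](\Phi(X))}{\pi(X)} .
\end{equation}
Thus $V'-XV=v_G[\mu]'\circ\Phi$, so $\cI_G$ is the Stein Fisher information, that is, the squared kernel Stein discrepancy, associated with $K_G$. Moreover $|V|+|XV|+|V'|\le C\|G\|_{C^2}$ for a numerical constant $C$. We fix $\kappa_0\in(0,1/4]$ with $C\kappa_0\le1/2$, and set
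\[
\cK:=\{G\text{ kernel on }[0,1]\ :\ \|G\|_{C^3}\le\kappa_0\}.
\]
With the $C^\infty$ topology, $\cK$ is a complete metric space.

\section{Stein Variational Gradient Descent}\label{sec:svgd}

Let $G\in\cK$. Starting from distinct points $X_0^{1,n},\dots,X_0^{n,n}$, SVGD iterates
\begin{equation}\label{eq:algo}
X_{k+1}^{i,n}=X_k^{i,n}+\gamma_{k+1}V[\mu_k^n](X_k^{i,n}),\qquad \mu_k^n:=\frac1n\sum_{i=1}^n\delta_{X_k^{i,n}} .
\end{equation}

\begin{assumption}\label{hyp:step}
The step sizes are positive, $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2\le1$.
\end{assumption}

Multiplying the kernel by a constant amounts to rescaling the steps, so our counterexample adapts to any square-summable sequence with infinite sum. Since $|V'|\le1/2$, every iteration is an increasing diffeomorphism of $\bR$, and the particles keep their order. We write $\tau_k:=\gamma_1+\dots+\gamma_k$.

\section{Long-time behavior of SVGD}\label{sec:results}

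\subsection{The Stein Fisher information is small on average}

Our first result is a pathwise, one-dimensional counterpart of the bound of~\cite{banerjee2025}. The entropy of the joint law is replaced by the classical spacing estimator of entropy~\cite{vasicek1976}.

\begin{prop}\label{prop:average}
Let Assumption~\ref{hyp:step} hold. There is a numerical constant $C_0$ such that, for every $G\in\cK$, every $n$ and all distinct initial points,
\[
\limsup_{k\to\infty}\frac1{\tau_k}\sum_{l<k}\gamma_{l+1}\,\cI_G(\mu_l^n)\le\frac{C_0}n .
\]
\end{prop}

\subsection{The limit set need not approach the target}

A bounded kernel $K$ on $\bR$ is \emph{integrally strictly positive definite} if $\iint K\,d\nu\,d\nu>0$ for every nonzero finite signed measure $\nu$.

\begin{theorem}\label{th:main}
Let $\varepsilon\in(0,1/4)$. There exist $G\in\cK$, a constant $c_*>0$ and a set $\cN\subset\bN$ of upper density one with the following properties. The kernel $K_G$ is integrally strictly positive definite, and $\cI_G$ vanishes only at $\pi$. Let $Z_1,Z_2,\dots$ be independent with law $\pi$, and let $X_0^{i,n}=Z_i$. Then, almost surely, for all step sizes satisfying Assumption~\ref{hyp:step}:
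\begin{enumerate}[i)]
\item For every large enough $n\in\cN$, the particles remain bounded, and for infinitely many $k$,
\[
\mu_k^n([-\varepsilon,\varepsilon])\ge1-\varepsilon\qquad\text{and}\qquad\cI_G(\mu_k^n)\ge c_* .
\]
\item The particles spend most of their time near the target:
\[
\lim_{n\to\infty,\ n\in\cN}\ \limsup_{k\to\infty}\ \frac1{\tau_k}\sum_{l<k}\gamma_{l+1}D(\mu_l^n)=0 .
\]
\end{enumerate}
\end{theorem}

The theorem also holds for the continuous-time particle system, by the same proof with no discretization error. Testing against $\min(|X|,1)$, whose mean under $\pi$ exceeds $0.6$, gives a statement in Wasserstein distance.

\begin{coro}\label{cor}
In the setting of Th.~\ref{th:main}, almost surely, for every large enough $n\in\cN$, the sequence $(\mu_k^n)_k$ does not converge, and
\[
\sup_{\nu\in\mcL^n}W_2(\nu,\pi)\ge\sup_{\nu\in\mcL^n}W_1(\nu,\pi)\ge\frac1{10}.
\]
\end{coro}

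Fix a typical realization of the initial sample, and label its points in a uniformly random order. For the same target, kernel, steps and initialization, \cite[Th.~3]{priser2025} shows that the distributional limit set of noisy SVGD tends to $\pi$ in $W_2$, in probability, at every positive noise level. By Cor.~\ref{cor}, this fails at noise level zero. Also, the population flow $(\rho_t)$ started from $\pi$ is constant. So the property $\bE\sup_tW_1(\mu_t^n,\rho_t)\to0$, proved in~\cite{teolis2026} for an adapted kernel, fails for ours.

\subsection{For a generic kernel, the limit set approaches the target}

\begin{theorem}\label{th:generic}
For every $G$ in a dense $G_\delta$ subset of $\cK$,
\[
\lim_{n\to\infty}\ \sup\ \limsup_{k\to\infty}D(\mu_k^n)=0,
\]
where the supremum is over all distinct initial points and all step sizes satisfying Assumption~\ref{hyp:step}.
\end{theorem}

\section{Overview of the proof and dynamical behavior of SVGD}\label{sec:overview}

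The kernel of Th.~\ref{th:main} is a series of finite-rank kernels, each chosen much smaller than everything before it. Inductive schemes of this type are classical in smooth dynamics~\cite{anosov1970}.

\subsection{Interpolated process}

A \emph{motion} is a finite family of Lipschitz paths $x_1(t)<\dots<x_n(t)$ in $(0,1)$. Its empirical measure is denoted by $\mu_t$. Differential equations are understood to hold for almost every $t$.

SVGD defines a motion: place the $k$-th iterate at time $\tau_k$, interpolate linearly in $\bR$, and apply $\Phi$. By~\eqref{eq:V}, for $t\in(\tau_k,\tau_{k+1})$,
\begin{equation}\label{eq:interp}
\dot x_i(t)=\frac{\pi(X_i(t))}{\pi(X_i(\tau_k))}\,v_G[\mu_{\tau_k}](x_i(\tau_k)).
\end{equation}
The ratio lies in $[1/2,2]$ and equals $1+O(\gamma_{k+1})$. Therefore, if the $i$-th particle stays in an interval $U$ during this step,
\begin{equation}\label{eq:euler}
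|\dot x_i(t)-v_G[\mu_t](x_i(t))|\le C\gamma_{k+1}\|G\|_{C^2(U\times[0,1])}
\end{equation}
for a numerical constant $C$.

\subsection{A weak kernel traps the particles near the target}

Consider the Fej\'er approximation of the Brownian bridge kernel,
\[
S_N(x,y):=\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)\frac{2}{\omega_k^{2}}\sin(\omega_kx)\sin(\omega_ky),\qquad v_N:=v_{S_N}.
\]
Note that $\sum_k2/\omega_k^2=1/3$. Adding a small multiple of $S_N$ to any finite-rank kernel keeps the particles near $\pi$ forever. This remains true under a forcing of large amplitude, provided its time integrals are small.

\begin{prop}\label{prop:trap}
Let $G$ be a finite-rank kernel and $\rho_0>0$. There exist $\sigma\in(0,1)$ and $N_0$ such that, for all $N\ge N_0$, $p\in C_c^\infty(0,1)$ and $A>0$, there exist $h_0,\beta_0>0$ with the following property. Let $0<\beta\le\beta_0$ and $T\ge0$. Suppose that a motion satisfies $\|v_N[\mu_0]\|_\infty\le\sigma$ and, on $[0,T]$,
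\[
\dot x_i=v_G[\mu_t](x_i)+\beta\big(v_N[\mu_t](x_i)+a(t)p(x_i)+e_i(t)\big),
\]
where $|e_i|\le\sigma$, $|a|\le A$, and $|\beta\int_t^{t'}a|\le h_0$ whenever $|t'-t|\le1/\beta$. Then $D(\mu_t)\le\rho_0$ on $[0,T]$.
\end{prop}

By Prop.~\ref{prop:average}, SVGD enters such a trap when $n$ is large. This gives Th.~\ref{th:generic}. In the counterexample, the traps restore the sample after each collapse.

\subsection{A slow push can be turned into a fast one}

Fix $\varepsilon$ as in Th.~\ref{th:main}, and let $\Delta:=\Phi([-\varepsilon/2,\varepsilon/2])$. A motion is \emph{collapsed} at time $t$ if $\mu_t(\Delta)\ge1-\varepsilon$.

\begin{definition}\label{def:stage}
A \emph{stage} $(G,b,s,c)$ consists of numbers $0<s<1/4$ and $0<c\le s/4$, a finite-rank kernel $G$ with features in $C_c^\infty(s,1-s)$, and a field $b\in C_c^\infty(0,1)$. A motion is \emph{driven} for this stage on $[0,T]$ if, for some $\alpha_0>0$,
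\[
\dot x_i=v_G[\mu_t](x_i)+\alpha(t)b(x_i)+e_i(t),\qquad\alpha_0\le\alpha(t)\le c,\qquad|e_i(t)|\le c,
\]
and $|e_i(t)|\le c\alpha_0$ whenever $x_i(t)\in[s,1-s]$. The stage is \emph{unstable} if every driven motion with $D(\mu_0)\le c$ and $\int_0^T\alpha\ge1/c$ is collapsed at some time in $[0,T]$.
\end{definition}

Thus an unstable stage collapses under an arbitrarily slow push along $b$. The next result lets the kernel itself supply this push.

\begin{prop}\label{prop:step}
Let $(G,b,s,c)$ be an unstable stage. Let $H$ be a finite-rank kernel with $\|H\|_{C^1}\le c/2$, and let $u$ be a function. Assume that $u$ and the features of $H$ belong to $C_c^\infty(0,1)$ and vanish on $[s,1-s]$. Then there exist $\theta\in C_c^\infty(0,s)$ and a finite-rank kernel $S$ such that, for every small enough $\lambda>0$,
\[
G^+:=G+H+\lambda(\varphi\otimes\varphi+S),\qquad\varphi:=b+u+\theta,
\]
is the kernel of an unstable stage $(G^+,b^+,s^+,c^+)$.
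\end{prop}

The idea is as follows. On an interval of tiny mass $w$, choose a coordinate $\xi$ in which $\pi$ has density proportional to $e^{-U(\xi)/w}$, and let $\theta$ generate translations in $\xi$. The particles in this interval form a tight cluster in the coordinate $\xi$, and they contribute about $-U'(\xi)$ to $\int\theta'd\mu$. They therefore behave like a point mass in a potential of our choice. Two such intervals make a block, held by friction and pulled through a spring. This is a relaxation oscillator in the sense of van der Pol~\cite{vdp1926}. However slowly $b^+$ loads the spring, the block eventually slips at a speed of order $\lambda$. The feature $\varphi$ transmits the slip to the previous stage as a push along $b$. Until then, the trap $S$ keeps the sample close to $\pi$.

\subsection{Isolated particles push forever}

The chain needs a source of energy, which the population flow does not have. For a given range of $n$, we choose $H$ so that every particle outside $[s,1-s]$ is held in its own tiny box. We choose $u'$ positive in the middle of every box. Then $\int u'd\mu_t$ eventually stays bounded away from zero, although $\int u'd\pi=0$. This drives the last stage that $n$ particles can resolve, for all time. Its oscillator slips again and again, and infinitely many of these slips travel down the chain to the bulk.

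\section{Conclusion}\label{sec:conclusion}

Running SVGD for longer can destroy an excellent sample, and increasing $n$ need not prevent it. Smoothness and strict positive definiteness of the kernel, together with strong log-concavity of the target, do not force the limit set to approach the target. In dimension one, it does so for a generic kernel of our class.

Several questions remain. Our kernel is built for the purpose and is not translation invariant. The RBF and IMQ kernels are not of the form $K_G$, so neither theorem decides their case. Next, the collapse times depend on the initial sample. Hence Th.~\ref{th:main} does not give a lower bound, uniform in $n$, on the probability of a collapse at a deterministic iteration. Can $\sup_k\bE\,W_1(\mu_k^n,\pi)$ also stay away from zero? Finally, does Th.~\ref{th:generic} extend to higher dimension, where the particles are not ordered?

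\newpage
\appendix
\part*{Appendix}

\section{Proof of Prop.~\ref{prop:average}}

Here $C$ denotes numerical constants. Order the particles, set $x_0=0$ and $x_{n+1}=1$, and define
\[
\cE:=-\frac1n\sum_{i=0}^n\log(x_{i+1}-x_i)\in[0,\infty).
\]
Consider an iteration with step $\gamma$, and write $v=v_G[\mu_k^n]$. In uniform coordinates, it is an increasing homeomorphism $\Psi$ of $[0,1]$. Since $|V|+|XV|+|V'|\le1/2$,
\[
\log\Psi'(x)=\log(1+\gamma V')-\gamma XV-\tfrac12\gamma^2V^2\ge\gamma v'(x)-C\gamma^2 .
\]
On $[x_i,x_{i+1}]$ we have $v'\ge v'(x_i)-C(x_{i+1}-x_i)$. We use this for $1\le i\le n$, and $v'\ge-C$ for $i=0$. The gaps sum to one, so
\[
\cE_{k+1}\le\cE_k-\gamma\,\cI_G(\mu_k^n)+C\gamma/n+C\gamma^2 .
\]
Summing over the iterations proves the result. \qed

\section{Trapping results}

Extend $F_\mu$ and $Q_\mu$ to odd nondecreasing functions on $\bR$ that increase by $2$ under translation by $2$ and fix the integers. The $k$-th sine coefficient of $F_\mu-\mathrm{id}$ is $2\omega_k^{-1}\int\cos(\omega_ky)\,d\mu(y)$. Hence $v_N[\mu]$ is a Fej\'er mean of $F_\mu-\mathrm{id}$:
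\begin{equation}\label{eq:fejer}
v_N[\mu](x)=\int_{-1}^1F_\mu(x+z)f_N(z)\,dz-x,
\end{equation}
where $f_N$ is an even probability density on $[-1,1]$ that concentrates at $0$ as $N\to\infty$. In particular, $\|v_N[\mu]\|_\infty\le D(\mu)$.

\subsection{Proof of Prop.~\ref{prop:trap}}

Write $G(x,y)=u(x)\cdot u(y)$, where the vector $u$ has linearly independent components. If $G=0$, the terms involving $u$ below are absent. Set
\[
m(\mu):=\int u'\,d\mu,\qquad B(\mu):=-\int u''u^{\top}d\mu .
\]
As $u(0)=u(1)=0$, we have $m(\pi)=0$, and $B(\pi)=\int_0^1u'u'^{\top}dx$ is positive definite. Constants $C$ depend on $G$ only. Constants $C'$ may also depend on $\rho_0,N,p,A$, but not on the motion, on $h_0$ and $\beta$, or on the length $\ell$ introduced below.

\paragraph{Choice of $\sigma$ and $N_0$.}
Fix $\rho\le\rho_0/2$, small in terms of $G$, and let $\delta:=\rho^2$. In particular, $B(\mu)\ge1/C$ as a quadratic form when $D(\mu)\le2\rho$. If $N\to\infty$ and $\|v_N[\mu]\|_\infty\to0$ along a sequence of measures, then all their nonconstant cosine moments tend to zero, and so $D(\mu)\to0$. We can therefore choose $\sigma\le\delta/100$ and $N_0$ so that the hypothesis on $\mu_0$ makes $D(\mu_0)/\delta$ as small as we wish. We also require $\int_{|z|>\delta/8}f_N\le\delta$ for $N\ge N_0$.

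\paragraph{The initial layer.}
Replace $t$ by $\beta t$ as the time variable, and let $q:=m(\mu_t)/\beta$. Then
\begin{align}
\dot x_i&=q\cdot u(x_i)+v_N[\mu_t](x_i)+a\,p(x_i)+e_i,\label{eq:slow}\\
\beta\dot q&=-B(\mu_t)q+\frac1n\sum_iu''(x_i)\big(v_N[\mu_t](x_i)+a\,p(x_i)+e_i\big).\label{eq:fast}
\end{align}
We argue up to the first time at which $D(\mu_t)=2\rho$, and show that there is no such time. By~\eqref{eq:fast},
\[
|q(t)|\le C\beta^{-1}D(\mu_0)e^{-t/(C\beta)}+C'.
\]
Take $\ell\in(0,1)$ so small that every term $C'\ell$ below is at most $\sigma$. Set $h_0=\ell^2$, and choose $\beta_0\le\ell^2$ such that $\beta^{-1}e^{-\ell/(C\beta)}\le1$ for $\beta\le\beta_0$. During $[0,\ell]$, each particle moves by at most $CD(\mu_0)+C'\ell$, so $D(\mu_t)\le\delta/4$. After time $\ell$, $|q|$ and all speeds are at most $C'$.

\paragraph{An invariant set.}
Write $Q_t=Q_{\mu_t}$. We claim that, at the times $t=\ell,2\ell,\dots$,
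\begin{equation}\label{eq:box}
|Q_t(y)-y|\le\rho\quad\text{and}\quad Q_t(y+\delta)-Q_t(y)\ge\delta/4\qquad\text{for all }y\in\bR .
\end{equation}
Between these times we then have $D\le\rho+C'\ell<2\rho$, which proves the proposition. The claim holds at $t=\ell$. Assume that it holds at $t$.

The second inequality in~\eqref{eq:box} gives $|F_{\mu_t}(Q_t(y)+z)-y|\le\delta$ for $|z|\le\delta/8$. For the other $z\in[-1,1]$, this quantity is at most $2$. By~\eqref{eq:fejer},
\begin{equation}\label{eq:restore}
\big|v_N[\mu_t](Q_t(y))+Q_t(y)-y\big|\le3\delta .
\end{equation}
Taylor's formula gives $m(\mu_t)=\int_0^1u''(Q_t(y))(Q_t(y)-y)\,dy$, up to an error $C\rho^2$. Together with~\eqref{eq:restore}, this yields
\[
\Big|\int u''\,v_N[\mu_t]\,d\mu_t\Big|\le|m(\mu_t)|+C\delta\le C'\beta+C\delta .
\]
Let $\bar q$ be the mean of $q$ on $[t,t+\ell]$. Integrate~\eqref{eq:fast} over this window, freezing the positions at time $t$. We obtain
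\[
\ell\,|B(\mu_t)\bar q|\le C\ell(\delta+\sigma)+C'(\ell^2+h_0+\beta),\qquad\text{hence}\quad|\bar q|\le C\delta .
\]
Extend $u$ to an odd $2$-periodic Lipschitz function. Since the particles keep their order, integrating~\eqref{eq:slow} in the same way gives
\begin{equation}\label{eq:window}
\big|Q_{t+\ell}-Q_t-\ell\,(v_N[\mu_t]+\bar q\cdot u)(Q_t)\big|\le2\sigma\ell .
\end{equation}
By~\eqref{eq:restore} and~\eqref{eq:window}, $|Q_{t+\ell}(y)-y|\le(1-\ell)\rho+C\ell\rho^2\le\rho$.

Now let $x=Q_t(y)$ and $x'=Q_t(y+\delta)$. If $x'-x\ge\delta/3$, this gap is still at least $\delta/3-C'\ell\ge\delta/4$ at time $t+\ell$. Otherwise, $\delta/4\le x'-x<\delta/3$. The measure $dF_{\mu_t}$ gives mass at least $\delta$ to $[x,x']$. For $\zeta\in[x,x']$, the interval $[\zeta-x',\zeta-x]$ contains $[0,\delta/8]$ or $[-\delta/8,0]$, so its $f_N$-mass is at least $(1-\delta)/2$. By~\eqref{eq:fejer} and Fubini's theorem,
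\[
v_N[\mu_t](x')-v_N[\mu_t](x)\ge\frac{\delta(1-\delta)}2-\frac\delta3\ge\frac\delta7 .
\]
By~\eqref{eq:window}, the gap increases by at least $\ell(\delta/7-C\delta^2-4\sigma)\ge0$. This proves~\eqref{eq:box} at time $t+\ell$. \qed

\subsection{Proof of Th.~\ref{th:generic}}

Finite-rank kernels with $\|G\|_{C^3}<\kappa_0$ are dense in $\cK$. Indeed, let $(u_l)$ be an orthonormal basis of the reproducing kernel Hilbert space of a kernel $G$. For each $r$, the series $\sum_lu_l^{(r)}(x)^2=\partial_x^r\partial_y^rG(x,x)$ converges uniformly by Dini's theorem. By the Cauchy--Schwarz inequality, $\sum_lu_l\otimes u_l$ converges to $G$ in $C^\infty$. It remains to multiply by a constant slightly below one.

Fix such a finite-rank $G$ and an integer $j\ge1$. Apply Prop.~\ref{prop:trap} with $\rho_0=1/j$ and $p=0$, and take any small $\beta>0$. Let $\tilde G\in\cK$ satisfy
\begin{equation}\label{eq:ball}
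\|\tilde G-G-\beta S_N\|_{C^2}<\beta\sigma^2/2 .
\end{equation}
By~\eqref{eq:CS}, $\cI_{\tilde G}(\mu)\ge\beta\|v_N[\mu]\|_\infty^2-\beta\sigma^2/2$. Run SVGD with $\tilde G$ and $n>2C_0/(\beta\sigma^2)$. By Prop.~\ref{prop:average}, $\|v_N[\mu_k^n]\|_\infty\le\sigma$ for infinitely many $k$. From some time on, the error~\eqref{eq:euler} is at most $\beta\sigma/2$. Prop.~\ref{prop:trap} then gives $\limsup_kD(\mu_k^n)\le1/j$.

For each $j$, the union over $G$ and $\beta$ of the sets~\eqref{eq:ball} is open and dense in $\cK$. Their intersection over $j$ is dense by Baire's theorem. \qed

\section{Proof of Prop.~\ref{prop:step}}\label{app:step}

\subsection{Construction of the next stage}

Let $p:=b+u$. The following objects are chosen in the order in which they appear.

\paragraph{The trap.}
Prop.~\ref{prop:trap}, applied to $G+H$ with $\rho_0=c$, provides $\sigma$ and an integer $N$, which we may take as large as we wish. Take $0<\iota<s$ such that the interior of $J:=[\iota,1-\iota]$ contains the supports of $p$ and of the features of $H$. Let $\chi_\iota\in C_c^\infty(\iota/2,1-\iota/2)$ take values in $[0,1]$, equal $1$ on $J$, and satisfy $|\chi_\iota'|\le4/\iota$. Define $\tilde S$ by replacing each $\sin(\omega_kx)$ in $S_N$ with
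\begin{equation}\label{eq:features}
\chi_\iota(x)\sin\Big(\omega_k\frac{x-\iota}{1-2\iota}\Big).
\end{equation}
These functions vanish at the endpoints of $J$, and their derivatives are bounded uniformly in $\iota$. As $\iota\to0$, their difference with $\sin(\omega_kx)$ tends to zero uniformly on $[0,1]$ and in $C^1(J)$. We can thus take $\iota$ so small that
\begin{equation}\label{eq:Stilde}
\|v_{\tilde S}[\mu]-v_N[\mu]\|_\infty\le\sigma/4\qquad\text{whenever }\mu(J)\ge1-3\iota .
\end{equation}
Let $S:=r\tilde S$, where $r>0$ is such that $\|S\|_{C^1}\le c/4$. Set
\[
R:=\|p'\|_\infty+4,\qquad L:=2+1/c .
\]
Let $h_0,\beta_0$ be given by Prop.~\ref{prop:trap} for $p$ and $A=32R/r$, and let $h:=\min(h_0/8,1/100)$.

\paragraph{The oscillator.}
Choose a smooth function $g$ on $\bR$ such that $g(L-\xi)=-g(\xi)$ and:
\begin{itemize}
\item $g=20R$ on $(-\infty,-h]$, $g$ is strictly decreasing on $[-h,0]$, and $g(0)=0$;
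\item $-5R\le g\le0$ on $[0,4h]$, $g=-5R$ on $[h,3h]$, and $g=0$ on $[4h,L/2]$.
\end{itemize}
On $[-\Lambda,\Lambda]$, where $\Lambda:=20RL$, define
\[
U_1(\xi):=\int_0^\xi(1-g),\qquad U_2(\xi):=\frac{\xi^2}{2L},\qquad
\varrho_j:=\frac{w\,e^{-U_j/w}}{\int_{-\Lambda}^{\Lambda}e^{-U_j/w}}\quad(j=1,2),
\]
for a small $w\in(0,\iota/12)$. Since $U_1(\xi)\ge\xi$ for $\xi\ge0$, the function $U_1$ has a unique minimizer, which lies in $(-h,0)$. The minimizer of $U_2$ is $0$. As $w\to0$, the density $\varrho_j/w$ concentrates at the minimizer of $U_j$, and $\|\varrho_j\|_\infty=O(\sqrt w)$.

The two \emph{cells} are $E_1:=[2w,3w]$ and $E_2:=[4w,5w]$. We parametrize $E_j$ by $\xi\in[-\Lambda,\Lambda]$ through $dx=\varrho_j(\xi)\,d\xi$. Its \emph{core} is the part where $|\xi|\le\Lambda-1$. Let $\chi\in C_c^\infty(-\Lambda,\Lambda)$ take values in $[0,1]$, equal $1$ on the core, and satisfy $|\chi'|\le2$. Set $\theta:=\chi\varrho_j$ on $E_j$, and $\theta:=0$ elsewhere. On the cores, $\theta$ is the unit field in the coordinate $\xi$. Moreover,
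\begin{equation}\label{eq:theta}
\frac{d\theta}{dx}=\chi'(\xi)-\frac{\chi(\xi)U_j'(\xi)}w\qquad\text{on }E_j .
\end{equation}
Let $\kappa>0$ be a small numerical multiple of $1/R$. We fix $w$ so small that $32R\|\theta\|_\infty\le r\sigma/4$, and that $\varrho_j/w$ gives mass at least $1-\kappa$ to the points within $h/4$ of the minimizer of $U_j$.

\paragraph{The new field.}
Let $s^+:=w$. On the core of $E_j$, set $b^+:=\varrho_jB_j$, where
\[
B_1(\xi):=-\xi+10R(L-2\xi),\qquad B_2(\xi):=-\xi .
\]
Let $\Sigma$ be the set of endpoints of $J$, $[s^+,1-s^+]$, $E_1$ and $E_2$. Extend $b^+$ to an element of $C_c^\infty(0,1)$ with $|b^+|=1$ on $\Sigma$, pointing into $J$, into $[s^+,1-s^+]$, and out of both cells. All features of $G^+$ vanish on $\Sigma$.

\paragraph{The small parameters.}
Finally, $\lambda$ is small in terms of all the above, with $\beta:=r\lambda\le\beta_0$. Then $c^+$ is small in terms of all the above and of $\lambda$. In the rest of this appendix section, implicit constants do not depend on $\lambda$, $c^+$ or the motion.

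\subsection{The oscillator alternates between rests and jumps}

Write $a(t):=\int\varphi'd\mu_t$. In the cells, $v_{G^+}[\mu_t]=\lambda a(t)\theta$. We call a motion \emph{admissible} if $D(\mu_0)\le c^+$, no particle leaves $J$ or enters a cell, and each particle satisfies, while it is in a cell,
\[
\dot x_i=\lambda a(t)\theta(x_i)+\alpha(t)b^+(x_i)+e_i(t)+\tilde e_i(t),
\]
with $0<\alpha\le c^+$, $|e_i|\le c^+\alpha$ and $\int|\tilde e_i|\,dt\le\sqrt\lambda$. The term $\tilde e_i$ will account for discretization errors. An admissible motion satisfies $\mu_t(J)\ge1-3\iota$, so~\eqref{eq:Stilde} applies at all times.

\begin{lemma}\label{lem:osc}
An admissible motion satisfies $|a|\le32R$. For as long as it is defined, it goes cyclically through four phases: a left rest, a forward jump, a right rest and a backward jump. They have the following properties.
\begin{enumerate}[i)]
\item Over a rest, $\int\alpha\le4$. Over a jump, $\int\alpha\le1$. Over every completed rest but the first, $\int\alpha\ge1/4$.
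\item If $t,t'$ belong to the same left rest, then $|\lambda\int_t^{t'}a|\le7h+O(c^+)|t'-t|$.
\item During a forward jump, $a\ge1$. Over a completed forward jump, $\lambda\int a\ge L-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a particle of $E_j$ \emph{active} if its coordinate starts within $h/4$ of the minimizer of $U_j$. Taking $c^+\le\kappa w$, the active particles of each cell have mass $w(1+O(\kappa))$. The other particles in the cells have mass $O(\kappa w)$ at all times. The constants in these two estimates are numerical.

\emph{Reduction to two variables.} From the coordinate of each active particle, subtract $\int_0^t\tilde e_i/\varrho_j$, which is $O(\sqrt\lambda)$. As long as the active particles remain in the cores, the corrected coordinates satisfy
\begin{equation}\label{eq:xi}
\dot\xi_i=\lambda a+\alpha\big(B_j(\xi_i)+O(\sqrt\lambda+c^+)\big).
\end{equation}
Each $B_j$ is affine with slope at most $-1$. Hence two corrected coordinates in the same cell stay within $h/2$ of each other. Let $\xi$ and $\eta$ be the corrected coordinates of one active particle in $E_1$ and one in $E_2$, and let $z:=(\xi-\eta)/L$. The true coordinates of the active particles are within $3h/4$ of $\xi$ or $\eta$, respectively.

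Let $\bar g$ be the mean of $g$ over the active particles of $E_1$. By~\eqref{eq:theta} and the bound $|U_j'|\le21R$,
\[
a=\int p'\,d\mu_t+(\bar g-1)+\Big(z-\frac\xi L\Big)
\]
up to an error of at most $h$ plus a numerical multiple of $\kappa R$. Consider the rectangle $\{-2h\le\xi\le L+2h,\ |z|\le11R\}$. On a neighborhood of it, this identity and~\eqref{eq:xi} give
\begin{equation}\label{eq:planar}
|a-\bar g-z|\le R,\qquad\Big|\frac{\dot\xi}\lambda-\bar g-z\Big|\le R,\qquad
\Big|\frac{\dot z}\alpha-10R\Big(1-\frac{2\xi}L\Big)+z\Big|\le\frac R{10}.
\end{equation}
We have $\bar g=20R$ for $\xi\le-2h$, and $\bar g=-20R$ for $\xi\ge L+2h$. So $(\xi,z)$, which starts in the rectangle, cannot leave it. The active particles therefore stay in the cores, and~\eqref{eq:planar} holds at all times. In particular, $|a|\le32R$ and $|\dot z|\le22R\alpha$.

\emph{Left rest.} This phase starts with $\xi\le h$, as is the case at time $0$, and ends when $\xi$ reaches $5h$. Integrating~\eqref{eq:xi} gives ii). Throughout the phase, $\dot z\ge\alpha(9R-z)$. Near $\xi=2h$ we have $\bar g=-5R$, so $\xi$ can only get through this zone if $z\ge4R$ at some moment. This inequality then persists until the end of the rest. Moreover, $z\ge7R$ once $\int\alpha$ reaches $3$. From then on $\dot\xi\ge\lambda R$, since $\bar g\ge-5R$. The rest thus ends within a further time $1/\lambda$, and $\int\alpha\le3+c^+/\lambda\le4$.

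\emph{Forward jump.} This phase starts with $\xi=5h$ and $z\ge4R$, and ends when $\xi$ reaches $L-h$. Since $|\dot z|\le22Rc^+$, we have $z\ge3R$ for a time at least $L/\lambda$. Also, $\bar g\ge0$ for $\xi$ in a neighborhood of $[5h,L-h]$. By~\eqref{eq:planar}, $a\ge2R$ and $\dot\xi\ge2R\lambda$, so the jump ends within time $L/\lambda$. Hence $\int\alpha\le c^+L/\lambda\le1$. By~\eqref{eq:xi}, $\lambda\int a=L-6h+O(c^+/\lambda)\ge L-1$.

\emph{The other phases.} They are defined and analyzed through the symmetry $(\xi,z)\mapsto(L-\xi,-z)$ of the inequalities used above. A right rest starts with $z\ge3R$ and ends with $z\le-4R$, so $\int\alpha\ge7/22\ge1/4$. The same bound holds for every left rest after the first.
\end{proof}

\subsection{A forward jump triggers the previous stage}

\begin{lemma}\label{lem:fire}
Consider an admissible motion, and a time $t_0$ in a left rest such that $\|v_N[\mu_{t_0}]\|_\infty\le\sigma$. Assume that the next forward jump is completed and that, from $t_0$ on,
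\begin{equation}\label{eq:residual}
|\dot x_i-v_{G^+}[\mu_t](x_i)|\le(\|b^+\|_\infty+2)\,c^+\qquad\text{for all }i.
\end{equation}
Then the motion is collapsed at some time during that jump.
\end{lemma}

\begin{proof}
During the rest, write
\[
\dot x_i=v_{G+H}[\mu_t](x_i)+\beta\Big(v_N[\mu_t](x_i)+\frac ar\,p(x_i)+e_i\Big),
\qquad e_i=\Big(v_{\tilde S}[\mu_t]-v_N[\mu_t]+\frac ar\,\theta\Big)(x_i)+O(c^+/\beta).
\]
By~\eqref{eq:Stilde} and the choice of $w$, $|e_i|\le\sigma$. By Lem.~\ref{lem:osc}, $|a/r|\le A$, and $|\beta\int a/r|\le8h\le h_0$ over windows of length at most $1/\beta$. Prop.~\ref{prop:trap} shows that $D(\mu_t)\le c$ at the end of the rest.

During the jump, write instead
\[
\dot x_i=v_G[\mu_t](x_i)+\lambda a\,b(x_i)+e_i,\qquad
e_i=\big(v_H[\mu_t]+\lambda a(u+\theta)+\lambda v_S[\mu_t]\big)(x_i)+O(c^+).
\]
Here $\lambda\le\lambda a\le32R\lambda\le c$, and $|e_i|\le c/2+O(\lambda)\le c$. On $[s,1-s]$, the functions $v_H[\mu_t]$, $u$ and $\theta$ vanish, so $|e_i|\le c\lambda/4+O(c^+)\le c\lambda$ there. The motion is therefore driven for $(G,b,s,c)$, with $\alpha_0=\lambda$. Since $\lambda\int a\ge L-1\ge1/c$, the instability of that stage gives the result.
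\end{proof}

We can now finish the proof of Prop.~\ref{prop:step}. Consider a motion that is driven for $(G^+,b^+,s^+,c^+)$, with $D(\mu_0)\le c^+$ and $\int_0^T\alpha\ge1/c^+$. At the endpoints of $J$, $E_1$ and $E_2$, the features of $G^+$ vanish and $|b^+|=1$. Near these points the velocity therefore has the sign of $b^+$, so the motion is admissible, with $\tilde e_i=0$. It satisfies~\eqref{eq:residual}, and $\|v_N[\mu_0]\|_\infty\le c^+\le\sigma$. Its first forward jump is completed by the time $\int\alpha$ reaches $5<1/c^+$. Lem.~\ref{lem:fire} with $t_0=0$ shows that it collapses. \qed

\section{Proof of Th.~\ref{th:main}}

\subsection{Construction of the kernel}

Write $\Delta=[x_-,x_+]$. Let $G_0=0$, $s_0=\varepsilon/4$ and $c_0=s_0/4$. Choose $b_0\in C_c^\infty(0,1)$ with $b_0\ge1$ near $[s_0,x_-]$ and $b_0\le-1$ near $[x_+,1-s_0]$. In a driven motion, the particles that start in $(s_0,1-s_0)$ move towards $\Delta$ at speed at least $\alpha/2$, and cannot leave it. If $D(\mu_0)\le c_0$, their mass is at least $1-2s_0-2c_0\ge1-\varepsilon$. So $(G_0,b_0,s_0,c_0)$ is unstable.

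We obtain stage $j+1$ from stage $j$ by Prop.~\ref{prop:step}, with inputs $H_j$ and $u_j$. The objects produced by Appendix~\ref{app:step} at this step carry the index $j+1$, and we take $N_{j+1}>j$. Let $H_0=0$ and $u_0=0$. For $j\ge1$, once stage $j$ is complete, we make the following choices.

\paragraph{The range of $n$.}
Take $n_j$ larger than all the values of $n$ used so far, and such that
\begin{equation}\label{eq:nj}
\frac{4C_0}{n_j\beta_j\sigma_j^2}\le\frac1{200j}.
\end{equation}
By the Glivenko--Cantelli theorem, we may also require that, with probability at least $1-2^{-j}$, $D(\mu_0^n)\le c_j$ for all $n\ge n_j$. Stage $j$ will serve for $n_j\le n\le jn_j$. The union $\cN$ of these ranges has upper density one.

\paragraph{The boxes.}
Divide both components of $O_j:=(0,s_j)\cup(1-s_j,1)$ into equal intervals. Discard the two that touch $0$ or $1$, and call the others \emph{boxes}. Choose their length, and then $d_j>0$, so small that the following holds with probability at least $1-2^{-j}$. Among $Z_1,\dots,Z_{jn_j}$, each point of $O_j$ lies alone in a box, and all points are at distance at least $d_j$ from $\Sigma_j$ and from the endpoints of the boxes.

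For each box $B$, let $\psi_B$ be a smooth function that vanishes outside $B$ and is positive inside, with $\psi_B'>0$ on the open left half and $\psi_B'<0$ on the open right half. Set
\[
H_j:=\nu_j\sum_B\psi_B\otimes\psi_B,\qquad P_j:=4\|b_j'\|_\infty+2 .
\]
Here $\nu_j>0$ is so small that $\|H_j\|_{C^1}\le\min(c_j/2,|B|/100)$. Choose $u_j\in C_c^\infty(O_j)$ with $u_j'=P_j/(2s_j)$ on the middle third of every box.

\paragraph{Summation.}
The weights $\lambda_1,\nu_1,\lambda_2,\nu_2,\dots$ are chosen in this order, and each may be taken as small as we wish. We can therefore arrange that the $C^3$ norms of all the added terms sum to at most $\kappa_0$, that $G_j$ converges in $C^\infty$ to some $G\in\cK$, and that
\begin{equation}\label{eq:tail}
\|G-G_{j+1}\|_{C^2}\le c_j\lambda_{j+1}/4\qquad\text{for all }j\ge0 .
\end{equation}
Below we impose finitely many more upper bounds on each $\lambda_j$. They depend only on objects chosen before it.

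By the Borel--Cantelli lemma, almost surely both events above occur for all large $j$. Fix such a $j$, an integer $n\in[n_j,jn_j]$, and step sizes satisfying Assumption~\ref{hyp:step}. We consider the motion defined by SVGD with the kernel $G$.

\subsection{Stage $j$ is driven forever}

Write $\lambda':=\lambda_{j+1}$. In this subsection, the constants in $O(\lambda')$ depend only on objects chosen before $\lambda'$. By~\eqref{eq:tail}, $v_G=v_{G_j+H_j}+O(\lambda')$.

\paragraph{The boxed particles.}
As long as a particle is alone in its box $B$, the velocity field at its position $x$ equals $\nu_j\psi_B(x)\psi_B'(x)/n+O(\lambda')$. Suppose that $x$ is at distance at least $d_j$ from the endpoints and at least $|B|/12$ from the center. For small $\lambda'$, the velocity then points to the center, and its size is bounded below independently of $\lambda'$ and of $n\le jn_j$. By~\eqref{eq:interp}, every step of the particle is shorter than $|B|/12$. So, as long as no other particle enters $B$, it stays in $B$ and lies in the middle third from some time $T_0$ on. The time $T_0$ can be chosen independently of $\lambda'$, $n$, the sample and the steps.

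\paragraph{The transient.}
The field $v_{G_j+H_j}[\mu]$ is $1/4$-Lipschitz, and it vanishes on $\Sigma_j$ and at the endpoints of the boxes. Consider a particle at distance $d$ from such a point. By~\eqref{eq:interp}, during a step of size $\gamma$ it stays at distance at least $(1-\gamma/2)d-O(\lambda')\gamma$. Since $1-\gamma/2\ge e^{-\gamma}$, all these distances remain at least $d_je^{-T_0-2}-O(\lambda')>0$ up to time $T_0+1$.

\paragraph{After the transient.}
Let $t\ge T_0$, and suppose that no particle has entered $O_j$ so far. The support of $\theta_{j+1}$ lies to the left of all the boxes, so it contains no particle. Since $|\mu_0(O_j)-2s_j|\le2c_j\le s_j/2$,
\[
\int\varphi_{j+1}'\,d\mu_t=\int b_j'\,d\mu_t+\frac{P_j\,\mu_0(O_j)}{2s_j}\in\Big[\frac{P_j}2,\frac{3P_j}2\Big].
\]
Let $\alpha(t)$ be $\lambda'$ times this number, and let $\alpha_0:=\lambda'P_j/2\ge\lambda'$. For small $\lambda'$, the bound $\|S_{j+1}\|_{C^1}\le c_j/4$ and~\eqref{eq:tail} give
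\begin{equation}\label{eq:driven}
v_G[\mu_t]=v_{G_j}[\mu_t]+\alpha(t)b_j+e_t,\qquad\alpha_0\le\alpha(t)\le3\alpha_0\le c_j,
\end{equation}
where $|e_t|\le c_j$ everywhere and $|e_t|\le c_j\alpha_0$ on $[s_j,1-s_j]$.

In particular, $v_G[\mu_t]$ has the sign of $b_j$ on $\Sigma_j$. Each iteration is an increasing map. So an iteration that starts at such a time takes no particle across a point of $\Sigma_j$ against the direction of $b_j$. The interval $[T_0,T_0+1]$ contains an iteration time. By induction, no particle ever enters $O_j$, leaves $J_j$, or enters a cell of stage $j$. Hence~\eqref{eq:driven} holds for all $t\ge T_0$, and the particles stay in a compact subset of $(0,1)$.

\paragraph{Admissibility.}
We check that the motion is admissible for stage $j$. For $t<T_0$, set $\alpha=\alpha_0$ and $e_i=0$, and put the remaining $O(\lambda')$ terms of the velocity in the cells into $\tilde e_i$. Their integral is at most $\sqrt{\lambda_j}/2$ for small $\lambda'$. At all times, put the discretization error into $\tilde e_i$ as well.

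For $x<\iota_j/2$ we have $G_j(x,y)=\lambda_j\theta_j(x)\varphi_j(y)$. By~\eqref{eq:tail}, the $C^2$ norm of $G$ on this strip is at most $C\lambda_j$, with $C$ independent of $\lambda_j$. A particle that is in a cell has been there since time $0$. By~\eqref{eq:euler}, its total discretization error while in the cell is at most $C\lambda_j\sum_k\gamma_k^2$, which is at most $\sqrt{\lambda_j}/2$ for small $\lambda_j$. This proves admissibility.

\subsection{The collapse recurs}

By Lem.~\ref{lem:osc} and~\eqref{eq:driven}, each cycle of the oscillator of stage $j$ lasts at most $10/\alpha_0$, and each left rest after the first lasts at least $1/(12\alpha_0)$. The left rests therefore occupy a set of times of lower density at least $1/120$.

Call an iteration $k$ \emph{good} if $\cI_G(\mu_k^n)\le\beta_j\sigma_j^2/4$. By Prop.~\ref{prop:average} and~\eqref{eq:nj}, the union of the intervals $[\tau_k,\tau_{k+1})$ over the other iterations has upper density at most $1/(200j)$. Since $\gamma_k\to0$, infinitely many good iterations occur during left rests.

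We have $\beta_j\cI_{\tilde S_j}\le\cI_G$ and $\tilde S_j(x,x)\le1$. By~\eqref{eq:CS} and~\eqref{eq:Stilde}, every good iteration satisfies
\begin{equation}\label{eq:good}
\|v_{N_j}[\mu_k^n]\|_\infty\le\sigma_j .
\end{equation}
By~\eqref{eq:euler} and~\eqref{eq:driven}, condition~\eqref{eq:residual} holds from some time on. Lem.~\ref{lem:fire} now shows that the motion is collapsed at arbitrarily large times. The displacement in one step tends to zero, so $\mu_k^n([-\varepsilon,\varepsilon])\ge1-\varepsilon$ for infinitely many $k$.

By~\eqref{eq:good} and Prop.~\ref{prop:trap} with $T=0$, every good iteration also satisfies $D(\mu_k^n)\le c_{j-1}$. The upper limit in ii) is therefore at most $c_{j-1}+1/(200j)$. This tends to zero, because $c_j\le s_j/4$ and $s_{j+1}\le s_j/12$.

\subsection{The kernel is nondegenerate}

Fix $k\ge1$. For all large $j$, the function~\eqref{eq:features} with $\iota=\iota_j$, denoted by $f_{k,j}$, appears in $G$ as a feature with positive weight. As $j\to\infty$, $f_{k,j}$ and its derivative converge pointwise on $(0,1)$ to $\sin(\omega_kx)$ and its derivative. Moreover, $|f_{k,j}'|\le C_k$ and $|f_{k,j}(x)|\le C_kx(1-x)$, with $C_k$ independent of $j$.

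Suppose that $\iint K_G\,d\nu\,d\nu=0$ for a finite signed measure $\nu$ on $\bR$. Then $\nu$ annihilates every $(f_{k,j}\circ\Phi)/\pi$. By dominated convergence, it annihilates every $\sin(\omega_k\Phi)/\pi$. Hence the finite measure $(\sin(\omega_1\Phi)/\pi)\,\nu$, read in uniform coordinates, annihilates the functions $\sin(\omega_kx)/\sin(\omega_1x)$. These span the polynomials in $\cos(\omega_1x)$, which are dense in $C([0,1])$. So $\nu=0$, and $K_G$ is integrally strictly positive definite.

Finally, let $(\mu_l)$ be probability measures with $\cI_G(\mu_l)\to0$, and let $\mu$ be a vague limit point on $(0,1)$. Then $\int f_{k,j}'\,d\mu=0$ for all large $j$, so $\int\cos(\omega_kx)\,d\mu=0$ for all $k\ge1$. Hence $\mu$ is a multiple of $\pi$, of mass at most one. For a constant sequence, this shows that $\cI_G$ vanishes only at $\pi$. In general, it gives
\[
\limsup_l\mu_l([-\varepsilon,\varepsilon])\le\pi([-\varepsilon,\varepsilon])<1-\varepsilon .
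\]
Therefore $c_*:=\inf\{\cI_G(\mu):\mu([-\varepsilon,\varepsilon])\ge1-\varepsilon\}$ is positive. This completes the proof of Th.~\ref{th:main}. \qed

\end{document}
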